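\documentclass[12pt,oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\renewcommand{\labelenumi}{(\roman{enumi})}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\ov{\overline}
\def\E{\mathrm{E}}
\def\V{\mathrm{Var}}
\def\R{\mathbb{R}}

\begin{document}

\title[Optimal Subsampling MCMC]{Optimal Subsampling MCMC by Multilevel Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subsampling MCMC estimates the likelihood of $n$ observations from $m$ of
them. It targets a perturbed posterior, for which Quiroz, Kohn, Villani and
Tran give the total variation bound $O(n^{-1}m^{-2})$. We determine how small
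this error can be made when both the control variates and the likelihood
estimator may be chosen freely. Under the same regularity conditions, and with
at most twice as many set-up evaluations, we obtain the error
$\{C(m+1)/n\}^{\alpha(m+1)}$, apart from a tail term that is absent for
log-concave posteriors. Here $\alpha=1$ for $p\le5$ parameters and
$\alpha=1/2+3/p$ for $p\ge7$. We prove that this is minimax optimal up to the
value of $C$, and that no estimator built on the usual quadratic control
variates alone can achieve $\alpha>1/2$. For $p=6$ the bounds agree up to a
logarithm in the base. The results extend to any smoothness $s>2$ and give the
trade-off between set-up cost, subsample size and error.
\end{abstract}

\maketitle

\section{Introduction}

Markov Chain Monte Carlo (MCMC) is the standard tool for Bayesian computation,
but the Metropolis-Hastings (MH) algorithm reads all $n$ observations in every
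iteration. When $n$ is large it is attractive to summarize the data once and
then read only a few observations per iteration. This article asks how
accurately the posterior can be recovered in this way.

\subsection*{Scalable MCMC}
\citet{bardenet2017} review subsampling methods and propose Taylor expansions
in the parameter as control variates. Several later samplers combine this idea
with computable bounds on the individual terms and leave the posterior exactly
invariant \citep{bierkens2019,cornish2019,prado2024}. Without such bounds,
nonnegative unbiased likelihood estimators are generally unavailable
\citep{jacob2015}. The block-Poisson method of \citet{quiroz2021} avoids the
bounds by allowing negative estimates and a subsample of random, unbounded size.

\subsection*{Pseudo-marginal MCMC with a fixed subsample size}
\citet{quiroz2019}, henceforth QKVT, need neither bounds nor signs, and read
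$m$ observations per iteration. They apply the correction of
\citet{ceperley1999} to an unbiased log-likelihood estimator and use the
result in a Pseudo-Marginal (PM) algorithm \citep{beaumont2003,andrieu2009}.
Their Theorem~1 assumes bounded third derivatives and Bernstein-von Mises
conditions. It states that, with quadratic control variates expanded at the
mode, the errors in total variation and in posterior expectations are
\begin{equation}\label{eq:qkvt}
O\left(\frac{1}{nm^{2}}\right).
\end{equation}
We know of no better published rate for this problem. \citet{lu2026} give a
signed correction with a fixed budget, whose error under ordinary Monte Carlo
sampling is again $O(m^{-2})$ for fixed $n$. \citet{zhao2026} obtain rates
that are polynomial in $m$ for non-smooth losses.

\subsection*{Our contribution}
One way to improve \eqref{eq:qkvt} is to refine the bias correction. We show
that this has a limit. With $k=m+1$, every estimator that uses only the
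quadratic control variates and $m$ observations has worst-case error at least
$(ck/n)^{k/2}$.

We pass this limit by changing the control variates. A pilot run with at most
$n$ further evaluations spreads its effort over grids of increasing
resolution, with many observations on the coarse grids and few on the fine
ones. Combined with a polynomial likelihood estimator, it gives the error
\[
(Ck/n)^{k}\quad\text{for }p\le5,\qquad
(Ck/n)^{(1/2+3/p)k}\quad\text{for }p\ge7,
\]
plus a term for the posterior mass far from the mode
(Corollary~\ref{cor:main}). For example, with $p\le5$ and $m=10$ the error is
$O(n^{-11})$, whereas \eqref{eq:qkvt} is $O(n^{-1})$. The estimator is
nonnegative and does not use the bound on the derivatives.

We then show that nothing better is possible. Theorems~\ref{thm:upper}
and~\ref{thm:lower} give matching upper and lower bounds for a pilot with $N$
evaluations and any smoothness $s>2$, uniformly for $m$ up to a fixed fraction
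of $n$. The lower bound allows adaptive pilots, adaptive subsampling, negative
estimates and unlimited memory. The two bounds differ by a constant in the
base of the $k$th power, and by an additional logarithm there when $p=2s$.

\subsection*{Related approaches}
The pilot adapts the multilevel method for parametric integration of
\citet{heinrich1999}; see also \citet{giles2008} and \citet{heinrich2023}. The
threshold $p=2s$ comes from that theory, as does the use of arrays of signed
bumps in lower bounds. \citet{giles2016} apply multilevel ideas to tall data
in a different way, across the step sizes of a Langevin scheme.
\citet{huggins2017} replace the log-likelihood by a global polynomial.

Our likelihood estimator is the classical symmetric unbiased estimator
\citep{halmos1946} of a truncated exponential series. It is a fixed-size
relative of the Poisson estimator \citep{wagner1987} and of the series
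estimators of \citet{chopin2024}. Centring such a series with a pilot estimate
is also familiar \citep{quiroz2021,chopin2024}. The lower bound starts from the
standard fact that $m$ adaptive queries compute a polynomial of degree at most
$m$ \citep[e.g.][]{nisan1994}. \citet{johndrow2020} and \citet{zhang2020} give
lower bounds for subsampling MCMC that concern the cost of mixing.

What is new here is the joint rate in $n$, $m$ and $N$. The upper bound
requires a pilot that is accurate in its $2k$th moment, uniformly in $k$. The
lower bound must deal with the normalizing constant of the PM target, which
depends on all the data and can cancel part of the bias.

\subsection*{Article outline}
Section~\ref{sec:est} constructs the control variates and the estimator.
Section~\ref{sec:theory} states the error bounds, and Section~\ref{sec:app}
considers logistic regression. The proofs are in the supplement,
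Sections~\ref{sec:pfupper}--\ref{sec:pfass}.

\section{Sampling-based Likelihood Estimators}\label{sec:est}

\subsection{Parameter expanded control variates}
The data are regarded as fixed. For $\theta\in\Theta\subset\R^p$, let
$\ell(\theta)=\sum_{i=1}^n\ell_i(\theta)$ be the log-likelihood,
$p_\Theta$ the prior and $\pi\propto e^{\ell}p_\Theta$ the posterior. An
\emph{evaluation} computes one $\ell_i$, with its derivatives, at one point.
We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean or
operator norm. The positive constants $c$ and $C$ may change from line to line
and never depend on $n$, $m$ or $N$.

Fix $s>2$, and let $T_z\ell_i$ be the Taylor polynomial of $\ell_i$ at $z$ of
degree $\lceil s\rceil-1$. Let $\theta^\star$ be a central point of the
posterior, such as its mode, and put
$H=\{\theta\in\R^p:|\theta-\theta^\star|\le\delta\}$ for a fixed $\delta>0$.

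\begin{ass}\label{ass:smooth}
$H\subset\Theta$, and
$|\ell_i(\theta)-T_z\ell_i(\theta)|\le M|\theta-z|^{s}$ for all $i$ and all
$\theta,z\in H$.
\end{ass}

The setting of QKVT corresponds to $s=3$. For a reference value
$\theta^\circ$, define
\[
q_i=T_{\theta^\circ}\ell_i,\qquad q=\sum_{i=1}^nq_i,\qquad d_i=\ell_i-q_i .
\]
Setting up the $q_i$ takes $n$ evaluations. Let $u=(u_1,\dots,u_m)$ have
independent components, uniform on $\{1,\dots,n\}$. The difference estimator
$q+(n/m)\sum_jd_{u_j}$ used by QKVT is unbiased for $\ell$, with variance
$\sigma^2_{LL}(\theta)=n^2\,\V_u[d_{u_1}(\theta)]/m$.

\subsection{Multilevel control variates}
Let $0\le m<n$, and write
\[
k=m+1,\qquad f=k/n,\qquad r=f^{1/2},\qquad
\beta=\frac{s+2}{4s}\in\Big(\frac1s,\frac12\Big).
\]
Let $A$ be the largest integer with $2^Ar\le f^\beta$, and define the nested
cubes
\[
Q_a=\{\theta:|\theta-\theta^\circ|\le2^ar\},\quad a=0,\dots,A,\qquad Q=Q_A .
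\]
For $\theta\in Q$, let $a(\theta)$ be the smallest $a$ with $\theta\in Q_a$.

The pilot has a budget of $N\ge k$ evaluations, most of which goes to the
inner cubes. Put
\[
N_a=2^{-a}N/14,\qquad N_a'=N_a\wedge n,\qquad
j_a=1\vee\lfloor(N_a/n)^{1/p}\rfloor .
\]
At level $l\ge0$, partition $Q_a$ into $(2^lj_a)^p$ congruent cubes. On each
of them, let $P_{a,l}\ell_i$ be the Taylor polynomial $T_z\ell_i$ at its centre
$z$. Let $l_a$ be the largest $l\ge1$ with $2^{lp}\le N_a'/k$, and let $l_a=0$
if there is none. For $1\le l\le l_a$ set
\begin{equation}\label{eq:alloc}
n_{a,l}=\left\lceil\frac{N_a'}{W_a}\,2^{-l(s+p/2)}\right\rceil,
\qquad\text{where}\quad W_a=\sum_{l=1}^{l_a}2^{l(p/2-s)} .
\end{equation}
Independently for each $(a,l)$, draw a list $I_{a,l}$ of $n_{a,l}$ indices
uniformly with replacement. The \emph{multilevel control variate} is, for
$\theta\in Q$ and $a=a(\theta)$,
\begin{equation}\label{eq:ml}
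\wt\ell(\theta)=\sum_{i=1}^nP_{a,0}\ell_i(\theta)
+\sum_{l=1}^{l_a}\frac{n}{n_{a,l}}\sum_{i\in I_{a,l}}
\big(P_{a,l}\ell_i-P_{a,l-1}\ell_i\big)(\theta).
\end{equation}
If $N\le n$, then $j_a=1$ and the first sum is simply $q(\theta)$. The
polynomial coefficients are summed and stored before the MCMC starts. Computing
$\wt\ell(\theta)$ then takes one table look-up per level and no data. We write
$\E_P$ for expectation over the pilot.

\subsection{Cost and accuracy of the control variates}
Let $\gamma=\min(1/2,s/p)$. The quantity that governs all our bounds is
\begin{equation}\label{eq:rho}
\rho=\left(\frac kn\right)^{s/2-1}
\left(\frac{k}{N\wedge n}\right)^{\gamma}
\left(\frac{n}{N\vee n}\right)^{s/p}.
\end{equation}
Put $\lambda=\log\{e(N\wedge n)/k\}$ if $p=2s$, and $\lambda=1$ otherwise. Let
$\Delta=\ell-\wt\ell$.

\begin{lemma}\label{lem:pilot}
Suppose that Assumption~\ref{ass:smooth} holds and $Q\subset H$. Let
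$\theta\in Q$ and $a=a(\theta)$. Then, with $C$ depending only on $(p,s,M)$,
\begin{enumerate}
\item The pilot uses at most $N$ evaluations.
\item For every $i$ and every outcome of the pilot,
$|nd_i(\theta)+q(\theta)-\wt\ell(\theta)|\le Cn(2^ar)^s$. The same bound holds
for $|\Delta(\theta)|$.
\item $\big(\E_P|\Delta(\theta)|^{2k}\big)^{1/(2k)}\le Ck\lambda\rho\,2^{3sa}$.
\end{enumerate}
\end{lemma}

\subsection{A polynomial likelihood estimator}
Let $e_j$ be the $j$th elementary symmetric polynomial in $m$ variables, and
define
\begin{equation}\label{eq:S}
S_m(x)=\sum_{j=0}^m\frac{(m-j)!}{m!}\,e_j(x)
=\frac1{m!}\int_0^\infty e^{-t}\prod_{j=1}^m(t+x_j)\,dt .
\end{equation}
Thus $S_0=1$, $S_1=1+x_1$ and $S_2=1+(x_1+x_2+x_1x_2)/2$. Expanding the product
computes $S_m$ in $O(m^2)$ arithmetic operations.

\begin{lemma}\label{lem:poly}
Let $m\ge1$, and let $X=(X_1,\dots,X_m)$ have independent and identically
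distributed components with mean $\Delta$ and $|X_j|\le m/16$. Then
\begin{enumerate}
\item $\E[S_m(X)]=\sum_{j=0}^m\Delta^j/j!$.
\item $S_m(X)>0$.
\item $\V[\log S_m(X)]\le256\,\V[X_1]/m$.
\end{enumerate}
\end{lemma}

We estimate the likelihood by zero outside $Q$, and on $Q$ by
\begin{equation}\label{eq:Lhat}
\wh L(\theta,u)=e^{\wt\ell(\theta)}\max\{S_m(X),0\},\qquad
X_j=nd_{u_j}(\theta)+q(\theta)-\wt\ell(\theta).
\end{equation}
The pilot shifts every $X_j$ by the same amount, so it reduces their mean and
leaves their variance unchanged. Such a shift would cancel exactly in the
exponential estimator of QKVT. It helps in \eqref{eq:Lhat} because, by
Lemma~\ref{lem:poly}(i), the bias depends on the mean alone.

\section{Subsampling MCMC Methodology}\label{sec:theory}

\subsection{MCMC with the multilevel estimator}
We run the pilot once and hold its outcome fixed. We then run the usual PM
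algorithm from a point in $Q$: it proposes a new $\theta$ with a fresh $u$, and
uses \eqref{eq:Lhat} in place of the likelihood in the MH ratio. By
\citet{andrieu2009}, the density proportional to
$\wh L(\theta,u)p_\Theta(\theta)$ is invariant. Its marginal is the perturbed
posterior
\begin{equation}\label{eq:pibar}
\ov\pi(\theta)=\frac{\E_u[\wh L(\theta,u)]\,p_\Theta(\theta)}{Z},\qquad
Z=\int\E_u[\wh L(\theta,u)]\,p_\Theta(\theta)\,d\theta .
\end{equation}
Refreshing one block of $u$ at a time, as in QKVT, gives the same target.

\subsection{Perturbation analysis: upper bound}
We only need the posterior to be concentrated. Let
$t_n=\int_{\Theta\setminus H}\pi(\theta)\,d\theta$.

\begin{ass}\label{ass:conc}
$t_n\le1/16$ and
$\int_H\exp(n|\theta-\theta^\star|^2/K)\,\pi(\theta)\,d\theta\le K$.
\end{ass}

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:conc} hold, and fix
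$B\ge1$. There are $c_0,C>0$, depending only on $(p,s,M,K,\delta,B)$, with the
following property. Suppose that
\[
k\le c_0n,\qquad k\le N\le k(n/k)^B,\qquad
|\theta^\circ-\theta^\star|\le K(k/n)^{1/2}.
\]
Then, for every outcome of the pilot, $\wh L>0$ on $Q$ and $\ov\pi$ is a
probability density. Moreover,
\begin{enumerate}
\item
\[
\E_P\int_\Theta|\ov\pi(\theta)-\pi(\theta)|\,d\theta
\le(C\lambda\rho)^{m+1}+2t_n^{1/2}.
\]
\item
\[
\E_P\sup_{g:\,\V_\pi[g]\le1}\big|\E_{\ov\pi}[g]-\E_\pi[g]\big|
\le(C\lambda\rho)^{m+1}+2t_n^{1/2}.
\]
\item If $m\ge1$ and $\theta\in Q$, then
$\V_u[\log\wh L(\theta,u)]\le256\,\sigma_{LL}^2(\theta)$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{sec:pfupper}. Part (iii) bounds the noise in the
PM algorithm by a constant multiple of the quantity that QKVT use for tuning.

To compare with \eqref{eq:qkvt} we restate the conditions of QKVT, which they
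take from \citet{chen1985}. We make explicit that the mode stays away from the
boundary of $\Theta$.

\begin{ass}\label{ass:qkvt}
The third partial derivatives of the $\ell_i$ are uniformly bounded. For large
$n$, $\Theta$ contains a ball of fixed radius about the mode $\theta^\star$, and
\begin{itemize}
\item[(A1)] $\nabla\log\pi(\theta^\star)=0$.
\item[(A2)] $\nabla^2\log\pi(\theta^\star)$ is negative definite.
\item[(A3)] $\Sigma_n=\{-\nabla^2\log\pi(\theta^\star)\}^{-1}$ satisfies
$\|\Sigma_n\|=O(n^{-1})$.
\item[(A4)] For each $\epsilon>0$ there is $\delta_\epsilon>0$ such that, as
quadratic forms,
$-\epsilon I\le-\nabla^2\log\pi(\theta)\Sigma_n-I\le\epsilon I$ for large $n$
and $\|\theta-\theta^\star\|\le\delta_\epsilon$.
\item[(A5)] For each $\delta'>0$ there are $c,\kappa>0$ such that, for large
$n$ and $\|\theta-\theta^\star\|>\delta'$,
$\pi(\theta)\le\pi(\theta^\star)
\exp(-c\|\Sigma_n^{-1/2}(\theta-\theta^\star)\|^{2\kappa})$.
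\end{itemize}
\end{ass}

\begin{corollary}\label{cor:main}
Suppose that Assumption~\ref{ass:qkvt} holds, and take $s=3$, $N=n$ and
$|\theta^\circ-\theta^\star|=O((k/n)^{1/2})$. There are $c_0,c,C,\kappa>0$ such
that, for large $n$ and $k\le c_0n$, the errors in parts (i) and (ii) of
Theorem~\ref{thm:upper} are at most
\[
\left\{C\lambda\left(\frac{m+1}{n}\right)^{\min(1,\,1/2+3/p)}\right\}^{m+1}
+Ce^{-cn^\kappa}.
\]
Here $\lambda=1$ unless $p=6$. If $\pi$ is log-concave, then (A5) follows from
the other conditions and the last term can be omitted.
\end{corollary}

The proof is in Section~\ref{sec:pfass}. For small $c_0$ this bound is
$o(n^{-1}m^{-2})$ in every dimension, uniformly in $m\ge1$ with $k\le c_0n$.

The corollary also allows a crude reference value. Suppose, as in Corollary~1
of QKVT, that $\theta^\circ$ is computed from $\wt n$ observations and that
$\theta^\circ-\theta^\star=O(\wt n^{-1/2})$. Our rate is unaffected as long as
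$\wt n\ge n/k$. For $m=\wt n=n^{1/2}$ their bound is $O(n^{-1/2})$, while ours
decays faster than any power of $n$.

\subsection{Perturbation analysis: lower bound}
An \emph{$(N,m)$-scheme} is given the prior, the mode $\theta^\star$ and all
the polynomials $T_{\theta^\star}\ell_i$ free of charge. It has two stages.
\begin{enumerate}
\item The pilot makes at most $N$ evaluations, chosen adaptively and possibly
at random, and stores the results.
\item Given these results, a point $\theta$ and an independent random seed $u$,
the scheme inspects at most $m$ adaptively chosen observations. Inspecting
observation $i$ reveals the entire function $\ell_i$. The scheme then returns a
real number $\wh L(\theta,u)$.
\end{enumerate}
All rules are measurable and otherwise arbitrary. The target $\ov\pi$ is defined
by \eqref{eq:pibar}. For estimates that can be negative, this is the target
after the sign correction of \citet{lyne2015}. If
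$\int\E_u|\wh L|\,p_\Theta\,d\theta=\infty$ or $Z\le0$, we set $\ov\pi=0$.

With $\theta^\circ=\theta^\star$, the estimator \eqref{eq:Lhat} is an
$(N,m)$-scheme and the estimator in Theorem~1 of QKVT is a $(0,m)$-scheme.

\begin{thm}\label{thm:lower}
Let $s>2$ and $p\ge1$. There are $c,K,\delta>0$, depending only on $(p,s)$,
with the following property. Whenever $4k\le n$ and $N\ge k$, there is a finite
family of models with log-concave posteriors, satisfying
Assumptions~\ref{ass:smooth} and~\ref{ass:conc} with $M=1$, such that every
$(N,m)$-scheme has
\[
\E_P\int_\Theta|\ov\pi(\theta)-\pi(\theta)|\,d\theta\ge(c\rho)^{m+1}
\]
for at least one model in the family. For $s=3$ these models also satisfy
Assumption~\ref{ass:qkvt}, with constants independent of $n$, $m$ and $N$.
\end{thm}

The proof is in Section~\ref{sec:pflower}. A scheme without a pilot is in
particular a $(k,m)$-scheme. Hence the Taylor control variates alone cannot
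give an error below $\{c(k/n)^{s/2-1}\}^{k}$, whatever bias correction is used.
Theorem~\ref{thm:upper} attains this with $N=k$, for which the pilot is empty.
Table~\ref{tab:rates} compares the rates.

\begin{table}[h]
\centering
\caption{\emph{Order of the total variation error} for $s=3$, $p\le5$ and
log-concave posteriors. The last two rows are minimax rates.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
 & $m=1$ & $m=2$ & $m=10$ & $m=n^{1/2}$\\
\midrule
Bound \eqref{eq:qkvt} & $n^{-1}$ & $n^{-1}$ & $n^{-1}$ & $n^{-2}$\\
No pilot & $n^{-1}$ & $n^{-3/2}$ & $n^{-11/2}$ & $n^{-(1/4+o(1))\sqrt n}$\\
Pilot with $N=n$ & $n^{-2}$ & $n^{-3}$ & $n^{-11}$ & $n^{-(1/2+o(1))\sqrt n}$\\
\bottomrule
\end{tabular}
\end{table}

The three factors in \eqref{eq:rho} are the gains from the Taylor expansion,
from the first $n$ pilot evaluations, and from any further ones. The third
factor shows that a fixed number of additional passes over the data changes
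only the constant in the base.

\section{Application to Logistic Regression}\label{sec:app}

Consider logistic regression with bounded covariates $x_i$ and a fixed normal
prior. Suppose that the modes stay bounded and that the eigenvalues of
$n^{-1}\sum_ix_ix_i^T$ stay away from zero. The third derivatives are bounded,
so $-n^{-1}\nabla^2\log\pi$ is Lipschitz uniformly in $n$. It is also uniformly
positive definite at the mode. This gives (A1)--(A4). The posterior is
log-concave, so Corollary~\ref{cor:main} applies without the tail term.
Derivatives of every order are bounded in this model, so
Theorem~\ref{thm:upper} can also be used with any $s>3$.

The same model shows why we restrict the estimator to $Q$. Let $p=1$, let the
prior be $\mathcal N(0,10)$, and let each pair
$(x_i,y_i)\in\{1,2\}\times\{0,1\}$ occur $n/4$ times. Then
Assumption~\ref{ass:qkvt} holds with $\theta^\star=0$, and expanding there gives
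\[
q(\theta)=-n\log2-\frac{5n\theta^2}{16},\qquad
d_i(\theta)=\frac{x_i^2\theta^2}{8}-\log\cosh\frac{x_i\theta}{2}.
\]
QKVT exponentiate the difference estimator minus half its estimated variance.
With probability $2^{-m}$ all sampled covariates equal $2$, and the estimated
variance is zero. The mean of their likelihood estimator is therefore at least
\[
2^{-m-n}\exp\big(3n\theta^2/16-n\log\cosh\theta\big).
\]
This is not integrable against the prior, so $Z=\infty$ for every $m\ge1$.
Thus \eqref{eq:qkvt} itself needs some control of the tails: the expansion
behind it holds for each $\theta$, but not uniformly in $\theta$. None of our
proofs relies on \eqref{eq:qkvt}.

\section{Conclusions and Future Research}

We have determined the minimax perturbation error of PM subsampling as a
function of the sample size, the subsample size and the set-up budget. Taylor
control variates are not optimal at linear set-up cost. With bounded third
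derivatives and at most five parameters, a multilevel pilot squares the best
error that they allow.

The logarithmic gap at $p=2s$ remains open. Our constants are not optimized and
depend on $p$, and we have not studied mixing times or numerical performance.
The lower bound is a worst case over a smoothness class. It does not apply to
subsamples of unbounded size, to samplers outside the PM class, or to methods
that exploit further structure such as smoothness in the data. It would be
useful to find the corresponding trade-offs in those settings.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
Supplement to `Optimal Subsampling MCMC by Multilevel Control Variates'
\end{center}

\section{Proof of the upper bound}\label{sec:pfupper}

We use two standard inequalities \citep[Chapters 2 and 3]{boucheron2013}. The
first is the moment form of Hoeffding's inequality. If the $V_j$ are
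independent and centred with $|V_j|\le b_j$, then, for an absolute constant $C$,
\[
\Big(\E\Big|\sum_jV_j\Big|^{2k}\Big)^{1/(2k)}\le C\Big(k\sum_jb_j^2\Big)^{1/2}.
\]
The second is the Efron-Stein inequality. If $X$ has independent components
and $X^{(j)}$ is $X$ with its $j$th component redrawn, then
$\V[F(X)]\le\frac12\sum_j\E[(F(X)-F(X^{(j)}))^2]$.

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
(i) On $Q_a$, the first sum in \eqref{eq:ml} is already available if $j_a=1$.
Otherwise it costs $nj_a^p\le N_a$ evaluations. Each index in $I_{a,l}$ costs
at most $2(2^lj_a)^p$ evaluations. By \eqref{eq:alloc} and the definition of
$l_a$,
\[
\sum_{l=1}^{l_a}n_{a,l}2^{lp}\le N_a'+\sum_{l=1}^{l_a}2^{lp}\le3N_a' .
\]
Since $j_a^pN_a'\le N_a$, the cube $Q_a$ costs at most $7N_a$. Finally,
$\sum_a7N_a\le N$.

(ii) Let $h_a=2^ar/j_a$. A cube at level $l$ has half-width $2^{-l}h_a$, so
Assumption~\ref{ass:smooth} gives, on $Q_a$,
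\begin{equation}\label{eq:level}
|\ell_i-P_{a,l}\ell_i|\le Mh_a^s2^{-ls},\qquad
|P_{a,l}\ell_i-P_{a,l-1}\ell_i|\le(1+2^s)Mh_a^s2^{-ls}.
\end{equation}
Also $|d_i|\le M(2^ar)^s$. Hence $nd_i$, the difference
$q-\sum_iP_{a,0}\ell_i$ and the double sum in \eqref{eq:ml} are each bounded in
absolute value by $Cn(2^ar)^s$. This proves the first claim. The second follows
because $\Delta$ is the average of $nd_i+q-\wt\ell$ over $i$.

(iii) The expectation of \eqref{eq:ml} telescopes to
$\sum_iP_{a,l_a}\ell_i(\theta)$. By \eqref{eq:level},
$|\E_P\Delta(\theta)|\le Mnh_a^s2^{-l_as}$. The variable
$\Delta(\theta)-\E_P\Delta(\theta)$ is a sum of independent centred terms. For
each $l$, there are $n_{a,l}$ of them, bounded by $Cnh_a^s2^{-ls}/n_{a,l}$. By
\eqref{eq:alloc},
\[
\sum_{l=1}^{l_a}\frac{2^{-2ls}}{n_{a,l}}\le\frac{W_a^2}{N_a'} .
\]
Hoeffding's inequality therefore gives
\begin{equation}\label{eq:mom}
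\big(\E_P|\Delta(\theta)|^{2k}\big)^{1/(2k)}
\le Cnh_a^s\Big\{W_a(k/N_a')^{1/2}+2^{-l_as}\Big\}.
\end{equation}
If $l_a=0$, then $W_a=0$. Otherwise $2^{l_ap}\le N_a'/k\le(N\wedge n)/k$, and so
\[
W_a\le
\begin{cases}
C, & p<2s,\\
C\lambda, & p=2s,\\
C(N_a'/k)^{1/2-s/p}, & p>2s.
\end{cases}
\]
In all cases $2^{(l_a+1)p}>N_a'/k$, which gives
\[
2^{-l_as}\le\min\{1,2^s(k/N_a')^{s/p}\}\le2^s(k/N_a')^\gamma .
\]
The expression in braces in \eqref{eq:mom} is thus at most
$C\lambda(k/N_a')^\gamma$. Now use
\[
nr^s=kf^{s/2-1},\qquad N_a'\ge\frac{2^{-a}(N\wedge n)}{14},\qquad
j_a\ge\frac12\left(\frac{2^{-a}(N\vee n)}{14n}\right)^{1/p}.
\]
These bound \eqref{eq:mom} by $Ck\lambda\rho\,2^{a(s+s/p+\gamma)}$, and
$s+s/p+\gamma\le3s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Part (i) follows from $\E[e_j(X)]=\binom mj\Delta^j$.

For (ii), we show that $S_m(x)>0$ on the larger cube $|x|\le m/8$. Split the
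integral in \eqref{eq:S} at $t=m/8$. Above this point the product is at least
$(t-m/8)^m$. Below it the product has absolute value at most $(m/4)^m$. Hence
\[
m!\,S_m(x)\ge e^{-m/8}m!-(m/4)^m\ge(me^{-9/8})^m-(m/4)^m>0 .
\]

For (iii), let $|x|\le m/16$. The function $S_m$ is affine in $x_j$, and it
remains positive when $x_j$ is moved by $m/16$ in either direction. Therefore
$|\partial\log S_m(x)/\partial x_j|\le16/m$. The Efron-Stein inequality gives
\[
\V[\log S_m(X)]\le\frac m2\left(\frac{16}{m}\right)^2 2\,\V[X_1]
=\frac{256\,\V[X_1]}{m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Positivity and variance.} For small $c_0$ we have
$f^\beta+Kf^{1/2}\le\delta$, so $Q\subset H$. By Lemma~\ref{lem:pilot}(ii),
$|X_j|$ and $|\Delta|$ are bounded on $Q$ by
\[
Cnf^{\beta s}=Ckf^{(s-2)/4}.
\]
This is at most $k/32$ for small $c_0$, and $k/32\le m/16$ if $m\ge1$.
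Lemma~\ref{lem:poly} then shows that $\wh L>0$ on $Q$. It also proves part
(iii), because $\V_u[X_1]/m=\sigma_{LL}^2$. For $m=0$, positivity is trivial.

\emph{Bias of the likelihood estimator.} Let
$w(\theta)=e^{-\ell(\theta)}\E_u[\wh L(\theta,u)]$ on $Q$, and let $w=0$
elsewhere. On $Q$ we have $w=e^{-\Delta}\sum_{j=0}^m\Delta^j/j!$. Taylor's
theorem, $|\Delta|\le k$ and $k!\ge(k/e)^k$ give
\[
|w-1|\le e^{|\Delta|}|\Delta|^k/k!\le(e^2|\Delta|/k)^k .
\]
Consequently
\begin{equation}\label{eq:eps}
\varepsilon^2:=\int_\Theta(w-1)^2\pi\,d\theta
\le\Big(\frac{e^2}{k}\Big)^{2k}\int_Q|\Delta|^{2k}\pi\,d\theta
+\int_{H\setminus Q}\pi\,d\theta+t_n .
\end{equation}

\emph{Posterior moments.} Put $v(\theta)=1+|\theta-\theta^\circ|/r$ and
$z=|\theta-\theta^\star|/r$. Then $v\le1+K+z$ and
$kz^2=n|\theta-\theta^\star|^2$. For fixed $b>0$, the function
$(1+K+z)^be^{-z^2/K}$ is bounded. Raising this bound to the power $k$ and using
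Assumption~\ref{ass:conc} gives
\begin{equation}\label{eq:v}
\int_Hv^{bk}\pi\,d\theta\le C_b^k ,
\end{equation}
where $C_b$ depends only on $b$ and $K$.

On $H\setminus Q$ we have $v>2^A>f^{\beta-1/2}/2$. Moreover
$\rho\ge f^{(B+1)s}$, since $N\le kf^{-B}$. Take $b$ with
$b(1/2-\beta)=2(B+1)s$. Markov's inequality and \eqref{eq:v} yield
\[
\int_{H\setminus Q}\pi\,d\theta
\le C_b^k\big(2f^{1/2-\beta}\big)^{bk}\le(C\rho)^{2k}.
\]

On $Q$ we have $2^{a(\theta)}\le2v(\theta)$. Insert Lemma~\ref{lem:pilot}(ii)
in \eqref{eq:eps}, use \eqref{eq:v} with $b=2s$, and note that
$\rho\le f^{s/2-1}$. For small $c_0$ and every outcome of the pilot, this gives
\begin{equation}\label{eq:sure}
\varepsilon\le(Cf^{s/2-1})^k+t_n^{1/2}\le1/2 .
\end{equation}
Using instead Lemma~\ref{lem:pilot}(iii), Fubini's theorem and \eqref{eq:v}
with $b=6s$ gives
\begin{equation}\label{eq:mean}
\E_P[\varepsilon^2]\le(C\lambda\rho)^{2k}+t_n .
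\end{equation}

\emph{Normalization.} By \eqref{eq:sure}, $\ov w=\E_\pi[w]$ lies in
$[1/2,3/2]$. Hence $\ov\pi=w\pi/\ov w$ is a probability density, and
\[
\E_\pi\big[(w/\ov w-1)^2\big]=\V_\pi[w]/\ov w^2\le4\varepsilon^2 .
\]
The Cauchy-Schwarz inequality gives $\int|\ov\pi-\pi|\,d\theta\le2\varepsilon$
and
\[
\big|\E_{\ov\pi}[g]-\E_\pi[g]\big|
=\big|\E_\pi[(g-\E_\pi[g])(w/\ov w-1)]\big|
\le2\varepsilon\,\V_\pi[g]^{1/2}.
\]
Parts (i) and (ii) now follow from \eqref{eq:mean}.
\end{proof}

\section{Proof of the lower bound}\label{sec:pflower}

We construct sets of $2^k$ models that the pilot cannot tell apart. Within each
set, the perturbed posteriors satisfy an exact linear relation. The following
lemma shows that the true posteriors violate this relation, whatever the
normalizing constants are.

\begin{lemma}\label{lem:exp}
Let $k\ge1$, $0<b\le1$ and $F(x)=\sum_{t=0}^k\alpha_te^{tbx}$ with real
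$\alpha_t$. Then
\[
\int_{1/4}^{3/4}|F(x)|\,dx\ge(b/200)^k\sum_{t=0}^k|\alpha_t| .
\]
\end{lemma}

\begin{proof}
For $\omega\in[0,1]$ and $i=0,\dots,k$, let $x_i=1/4+(i+\omega)/(2k+2)$ and
$y_i=e^{bx_i}\in[1,3]$. Lagrange interpolation gives
\[
\sum_{t=0}^k\alpha_ty^t=\sum_{i=0}^kF(x_i)\prod_{j\ne i}\frac{y-y_j}{y_i-y_j}.
\]
The absolute values of the coefficients of $\prod_{j\ne i}(y-y_j)$ sum to at
most $4^k$. Next, $|y_i-y_j|\ge b|i-j|/(2k+2)$, and
$i!\,(k-i)!\ge2^{-k}k!\ge\{(k+1)/(2e)\}^k$. Hence
$\prod_{j\ne i}|y_i-y_j|\ge\{b/(4e)\}^k$, and
\[
\sum_t|\alpha_t|\le(16e/b)^k\sum_i|F(x_i)| .
\]
The integral of the last sum over $\omega\in[0,1]$ is
$(2k+2)\int_{1/4}^{3/4}|F|\,dx$. The lemma follows from $2k+2\le4^k$ and
$64e<200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, constants depend only on $(p,s)$.

\emph{Step 1: the models.} Let
\[
G=\begin{cases}4k,&p>2s,\\ \min(4N,n),&p\le2s,\end{cases}
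\qquad j=\lceil(4N/G)^{1/p}\rceil,\qquad J=j^p,\qquad h=r/j,
\]
where $r=(k/n)^{1/2}$ as before. Then
\[
4k\le G\le n,\qquad GJ\ge4N,\qquad j\le2(4N/G)^{1/p}.
\]
Fix a smooth $\psi:\R^p\to[0,1]$ with compact support in $(0,1)^p$ and with
$\psi(z)=z_1$ on $[1/4,3/4]^p$. Partition $[r,2r]^p$ into $J$ cells
$\mathcal C_\mu=z_\mu+[0,h]^p$, and put
$\psi_\mu(\theta)=\psi((\theta-z_\mu)/h)$.

Form $G$ disjoint groups of $\lfloor n/G\rfloor$ observations each. For an
array of signs $\xi\in\{-1,1\}^{G\times J}$ and an observation $i$ in group
$\iota$, define
\[
\ell_i(\theta)=-1-\frac{\|\theta\|^2}{2}+d_i(\theta),\qquad
d_i=\eta h^s\sum_{\mu=1}^J\xi_{\iota\mu}\psi_\mu .
\]
Here $\eta\in(0,1]$ is a constant chosen below. Observations in no group have
$d_i=0$. Since $\ell_i\le0$, each $\ell_i$ is the log-probability of success of
a binary response. We take $\Theta=\R^p$ and the prior $\mathcal N(0,I)$.

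Let $D_\xi=\sum_id_i$, and let $\varphi$ be the $\mathcal N(0,I/(n+1))$
density. The posterior is
\[
\pi_\xi=\varphi\,e^{D_\xi}/Y_\xi,\qquad Y_\xi=\int\varphi\,e^{D_\xi}d\theta .
\]
We have $nh^s\le nr^2=k$. On $[r,2r]^p$ we have
$\varphi\ge(n/2\pi)^{p/2}e^{-4pk}$, and $n^{p/2}h^p\ge1/J$. Therefore
\begin{equation}\label{eq:basic}
|D_\xi|\le k,\qquad Y_\xi\le e^k,\qquad
h^p\min_{[r,2r]^p}\varphi\ge c^k/J .
\end{equation}

\emph{Step 2: the assumptions hold.} Let $\nu=\lceil s\rceil-1$. The bumps have
disjoint supports, so the derivatives of $d_i$ of order $t\le\nu+1$ are bounded
by $C\eta h^{s-t}$. A derivative of order $\nu$ thus changes between $z$ and
$\theta$ by at most
\[
C\eta\min(h^{s-\nu},\,h^{s-\nu-1}|\theta-z|)\le C\eta|\theta-z|^{s-\nu}.
\]
For small $\eta$ this gives Assumption~\ref{ass:smooth} on all of $\R^p$ with
$M=1$. For $s=3$ the third derivatives are bounded by $C\eta$.

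The $d_i$ vanish for $|\theta|\le r$, and $h\le r\le1$. For small $\eta$ it
follows that
\[
\|\nabla^2D_\xi(\theta)\|\le\frac n2\min(1,|\theta|)^{s-2}.
\]
Thus $-\nabla^2\log\pi_\xi$ lies between $(n+1)I/2$ and $3(n+1)I/2$. The mode is
$\theta^\star=0$, we have $\Sigma_n=I/(n+1)$, and (A1)--(A5) hold uniformly
with $\kappa=1$. Also, $\pi_\xi$ is at most $3^{p/2}$ times the
$\mathcal N(0,2I/(n+1))$ density. This gives Assumption~\ref{ass:conc} for
sufficiently large $K$ and $\delta$. The information that a scheme receives
free of charge does not depend on $\xi$.

\emph{Step 3: conditioning on the pilot.} Draw $\xi$ uniformly. It suffices to
bound the error averaged over $\xi$ for each value of the pilot's random seed,
so we fix that seed. An evaluation depends on at most one entry of $\xi$, and
we reveal that entry. Condition on the positions and values of the at most $N$
revealed entries. The output of the pilot is then fixed. The other entries,
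which we call free, remain independent and uniform.

Call $\mu$ \emph{good} if column $\mu$ of $\xi$ has at least $G/2$ free entries.
At most $2N/G\le J/2$ columns are not good. Fix a good $\mu$, and let
\[
\mathcal E_\mu(\xi)=\int_{\mathcal C_\mu}|\ov\pi_\xi-\pi_\xi|\,d\theta .
\]

\emph{Step 4: reflecting blocks of signs.} Let
$\tau=\lfloor\{G/(4k)\}^{1/2}\rfloor\ge1$. Read the free entries of column
$\mu$ in order and cut them into consecutive blocks. A block ends as soon as
its sum is $\tau$ or $-\tau$. For an infinite sequence of independent uniform
signs, each block has mean length $\tau^2$, the mean exit time of a simple
random walk from $(-\tau,\tau)$. The first $k$ blocks then have mean total
length $k\tau^2\le G/4$. Let $\Omega$ be the event that the free entries
complete $k$ blocks. By Markov's inequality, $\Pr(\Omega)\ge1/2$.

Negating all the signs in one block does not change the block boundaries. Hence
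$\Omega$ is partitioned into classes $\{\xi^\epsilon:\epsilon\in\{0,1\}^k\}$ of
$2^k$ equally likely arrays. The members of a class differ only by negation of
some of the first $k$ blocks, and block $t$ of $\xi^\epsilon$ has sum
$(2\epsilon_t-1)\tau$.

Fix a class. Write $D_\epsilon,Y_\epsilon,\pi_\epsilon,\wh L_\epsilon,
Z_\epsilon,\ov\pi_\epsilon$ for the quantities belonging to $\xi^\epsilon$, and
let $\#\epsilon=\sum_t\epsilon_t$. On $\mathcal C_\mu$,
\begin{equation}\label{eq:Deps}
D_\epsilon=D_0+(\#\epsilon)\,b\,\psi_\mu,\qquad
b=2\tau\lfloor n/G\rfloor\eta h^s .
\end{equation}
Since $x/2\le\lfloor x\rfloor\le x$ for $x\ge1$,
\begin{equation}\label{eq:b}
\frac{\eta nh^s}{4(Gk)^{1/2}}\le b\le\frac{\eta nh^s}{(Gk)^{1/2}}\le1 .
\end{equation}

\emph{Step 5: every class contains a model with a large error.} We claim that
\begin{equation}\label{eq:claim}
\max_\epsilon\mathcal E_\mu(\xi^\epsilon)\ge(cb)^k/J .
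\end{equation}
If some $\ov\pi_\epsilon$ is zero by our convention, this follows from
\eqref{eq:basic} and $b\le1$. So assume that every $\ov\pi_\epsilon$ is given by
\eqref{eq:pibar}, with absolutely convergent integrals and $Z_\epsilon>0$.

Within the class, each function $\ell_i$ depends on at most one coordinate of
$\epsilon$. Fix $(\theta,u)$, and reveal that coordinate whenever observation
$i$ is inspected. This partitions $\{0,1\}^k$ into subcubes on which
$\wh L_\epsilon(\theta,u)$ is constant. Each subcube fixes at most $m=k-1$
coordinates, so $(-1)^{\#\epsilon}$ sums to zero over it. Hence
$\sum_\epsilon(-1)^{\#\epsilon}\wh L_\epsilon(\theta,u)=0$. Taking expectations
over $u$ and multiplying by the prior gives
\[
\sum_\epsilon(-1)^{\#\epsilon}Z_\epsilon\ov\pi_\epsilon(\theta)=0
\quad\text{for almost every }\theta .
\]
By \eqref{eq:Deps}, almost everywhere on $\mathcal C_\mu$,
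\[
\sum_\epsilon(-1)^{\#\epsilon}Z_\epsilon(\pi_\epsilon-\ov\pi_\epsilon)
=\varphi\,e^{D_0}\sum_{t=0}^k\alpha_te^{tb\psi_\mu},\qquad
\alpha_t=(-1)^t\sum_{\#\epsilon=t}\frac{Z_\epsilon}{Y_\epsilon}.
\]
The terms within each $\alpha_t$ have the same sign, so \eqref{eq:basic} gives
$\sum_t|\alpha_t|\ge e^{-k}\sum_\epsilon Z_\epsilon$. Take absolute values and
integrate over $z_\mu+h[1/4,3/4]^p$, where $\psi_\mu$ is the rescaled first
coordinate. Lemma~\ref{lem:exp} and \eqref{eq:basic} yield
\[
\sum_\epsilon Z_\epsilon\,\mathcal E_\mu(\xi^\epsilon)
\ge\frac{c^k}{J}\,e^{-k}\,2^{1-p}\Big(\frac b{200}\Big)^k
e^{-k}\sum_\epsilon Z_\epsilon .
\]
Dividing by $\sum_\epsilon Z_\epsilon$ proves \eqref{eq:claim}.

\emph{Step 6: summing over the cells.} The mean of $\mathcal E_\mu$ over a class
is at least $2^{-k}$ times its maximum. The classes have total probability at
least $1/2$, and at least $J/2$ columns are good. The conditional mean of
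$\int|\ov\pi_\xi-\pi_\xi|\,d\theta$ is therefore at least
\[
\frac J2\cdot\frac12\cdot2^{-k}\cdot\frac{(cb)^k}{J}\ge(cb/8)^k .
\]
This bound is the same for every seed and every set of revealed entries, so it
also holds unconditionally.

It remains to show that $b\ge c\rho$. By \eqref{eq:b}, $nr^s=kf^{s/2-1}$ and
$j\le2(4N/G)^{1/p}$,
\[
b\ge cf^{s/2-1}(k/G)^{1/2}(G/N)^{s/p}.
\]
If $p>2s$, then $G=4k$ and $\rho=f^{s/2-1}(k/N)^{s/p}$, so $b\ge c\rho$. If
$p\le2s$, then $N\wedge n\le G\le4(N\wedge n)$. Since
$(N\wedge n)/N=n/(N\vee n)$, again $b\ge c\rho$.
\end{proof}

\section{Checking the assumptions}\label{sec:pfass}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Choose $\delta$ so that, for large $n$, the cube $H$ lies in $\Theta$ and in the
ball given by (A4) with $\epsilon=1/2$. Taylor's theorem gives
Assumption~\ref{ass:smooth} with $s=3$.

The matrix $-\nabla^2\log\pi(\theta)\Sigma_n$ is similar to the symmetric matrix
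$-\Sigma_n^{1/2}\nabla^2\log\pi(\theta)\Sigma_n^{1/2}$, so it has a basis of
real eigenvectors. Applying (A4) to these vectors shows that its eigenvalues lie
in $[1/2,3/2]$ for $\theta\in H$. Put $x=\Sigma_n^{-1/2}(\theta-\theta^\star)$.
By (A1),
\begin{equation}\label{eq:gauss}
e^{-3\|x\|^2/4}\le\pi(\theta)/\pi(\theta^\star)\le e^{-\|x\|^2/4},
\qquad\theta\in H .
\end{equation}
By (A3), $\|x\|^2\ge cn|\theta-\theta^\star|^2$. Hence $H$ contains
$\{\|x\|\le c_1n^{1/2}\}$ for some $c_1>0$. Integrating the lower bound in
\eqref{eq:gauss} over $\|x\|\le1$ gives
$\pi(\theta^\star)(\det\Sigma_n)^{1/2}\le C$. The upper bound in
\eqref{eq:gauss} then gives the integral condition in
Assumption~\ref{ass:conc} for all sufficiently large $K$. By (A5),
\[
t_n\le C\int_{\|x\|>c_1n^{1/2}}e^{-c\|x\|^{2\kappa}}dx\le Ce^{-cn^\kappa}.
\]
Theorem~\ref{thm:upper} therefore applies for large $n$, with $B=1$ and
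$\rho=f^{1/2+\gamma}$. This proves the stated bound.

Now suppose that $\pi$ is log-concave, and let $1\le x_0\le c_1n^{1/2}$.
Concavity along rays from $\theta^\star$ and \eqref{eq:gauss} give
\[
\pi(\theta)/\pi(\theta^\star)\le e^{-x_0\|x\|/4}\quad\text{for }\|x\|\ge x_0 .
\]
Taking $x_0=1$ proves (A5) with $\kappa=1/2$. Taking $x_0=c_1n^{1/2}$ gives
$t_n\le Ce^{-cn}$. Finally,
$e^{-cn/2}=(e^{-c/(2f)})^k\le(Cf)^k\le(C\rho)^k$, so the term $2t_n^{1/2}$ is
absorbed by enlarging $C$.
\end{proof}

\end{document}
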